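# The Sparsity Cost of ℓ₁- and ℓ₂-Norm Joint Regularization: Exact Thresholds at Every Weight Ratio When the Inverse Coherence Is an Integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing $\lambda\|\mathbf x\|_1-\tau\|\mathbf x\|_2$ under linear constraints is a common nonconvex alternative to basis pursuit. Liu, Chen, Zhou, and Li gave a coherence condition for this model and regarded its extra sparsity requirement as the cost of the $\ell_2$ term. We determine the true cost for global minimizers at every ratio $\alpha=\tau/\lambda$, including $\alpha>1$, where the objective takes negative values. Firstly, for integers $n>2K$, all $K$-sparse signals are recovered from all matrices with unit columns and coherence at most $1/(n-1)$ if and only if
$$\alpha<\min_{b\in\{0,\dots,K\}}\frac{n-2b}{\sqrt{n-2\sqrt{b(n-K)}}}.$$
For $\alpha<\sqrt n$, the loss from the basis pursuit bound $n/2$ lies, up to rounding, between $\alpha^2/16$ and $5\alpha^2/54$. Secondly, the same threshold is exact for low-rank recovery when the nuclear norm is at least $n$ times the spectral norm on the null space. Finally, sparse recovery is shown to be stable and robust throughout the admissible range.

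## 1. Introduction

Compressive sensing estimates a sparse vector $\mathbf x\in\mathbb R^N$ from
$$\mathbf y=\mathbf A\mathbf x+\mathbf e,$$
where $\mathbf A\in\mathbb R^{M\times N}$ has unit-norm columns and $\mathbf e$ is noise. Let $\mu$ be the mutual coherence of $\mathbf A$. Without noise, basis pursuit (BP), which minimizes the $\ell_1$-norm, recovers every $K$-sparse vector when $K<(1+1/\mu)/2$ [1, 2].

Liu et al. [3] replaced the $\ell_1$-norm by $\lambda\|\mathbf x\|_1-\tau\|\mathbf x\|_2$, with no restriction on $\alpha=\tau/\lambda$. With $n=1+1/\mu$, their Conclusion 1 asserts recovery when
$$K\le \frac n2+\frac{\alpha^2}4-\frac\alpha4\sqrt{\alpha^2+4n}. \tag{1}$$
For fixed $\alpha$, this is about $\alpha\sqrt n/2$ below the BP bound, and they interpret the gap as the cost of the model. We ask what this cost really is, as a function of the ratio. Earlier work falls into three groups.

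*(i) Coherence and Restricted Isometry Conditions.* The case $\alpha=1$ was analyzed through the restricted isometry property in [4, 5], and under $\mu<1/(3K)$ in [6]. Its low-rank version, the nuclear norm minus the Frobenius norm, is treated through restricted isometry in [7]. These conditions are stronger than the best ones for the corresponding convex programs.

*(ii) Null Space Conditions.* The closest earlier result is due to Tran and Webster [8]. Using majorization, they showed that the null space property of BP suffices for nonnegative symmetric concave penalties under a mild strictness assumption. Hence, for vectors, there is no cost when $\alpha\le1$. Their argument needs the penalty to increase with each magnitude, which fails for $\alpha>1$. Recent work on a squared variant [9] also keeps the weight at most one.

*(iii) Large Ratios.* Lou, Osher, and Xin [10] proposed $\alpha>1$ for ill-conditioned matrices. Such ratios also arise in $\ell_1/\ell_2$ minimization, whose solutions solve the present model with $\alpha=\|\mathbf x\|_1/\|\mathbf x\|_2$ [11]. We know of no earlier sharp coherence guarantee in this range.

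In this paper, we give a necessary and sufficient condition on $(K,\alpha)$ for global minimization to succeed for all matrices with $\mu\le1/(n-1)$, where $n$ is an integer. For $\alpha<\sqrt n$, the cost is of order $\alpha^2$ and does not grow with $n$. In particular, every $K\le 11n/27$ is recovered for every $\alpha<\sqrt n$. Beyond $\sqrt n$ the problem can be unbounded below, so (1) is not valid for all ratios. The proof uses only singular values and therefore also covers low-rank matrices.

The paper is arranged as follows. Section 2 derives the threshold. Section 3 treats low-rank signals, the boundary case $n=2K$, and noise. Section 4 gives numerical values, and Section 5 concludes. The two main lemmas are proved in the Appendix.

## 2. The Sparse Signal Recovery Model

### 2.1. Problem Formulation

Let $\lambda>0$, $\tau\ge0$, and $\alpha=\tau/\lambda$. After division by $\lambda$, the model is
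$$P_{1,2}:\quad \min_{\mathbf z}\ F(\mathbf z)=\|\mathbf z\|_1-\alpha\|\mathbf z\|_2\quad\text{s.t.}\quad \mathbf A\mathbf z=\mathbf A\mathbf x .$$
We say that $P_{1,2}$ *recovers* $\mathbf x$ if $\mathbf x$ is its unique global minimizer. A vector is $K$-sparse if it has at most $K$ nonzero entries.

For a real or complex matrix, $\|\cdot\|_p$ denotes the $\ell_p$-norm of its singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius, and spectral norms, and $F$ is defined by the same formula. Identifying a vector with a diagonal matrix turns sparsity into rank.

### 2.2. Sparse Solution Analysis

**Definition 1.** The mutual coherence of a matrix with unit columns $\mathbf A_i$ is $\mu=\max_{i\ne j}|\mathbf A_i^T\mathbf A_j|$. For integers $K\ge1$ and $n>2K$, and $0\le b\le K$, put
$$H(b)^2=n-2\sqrt{b(n-K)}=K-b+\big(\sqrt{n-K}-\sqrt b\big)^2,\qquad H(b)>0,$$
and
$$\alpha_*=\alpha_*(K,n)=\min_{b\in\{0,\dots,K\}}\frac{n-2b}{H(b)}. \tag{2}$$

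We record that
$$\min\{2,\sqrt n\}\le\alpha_*\le\sqrt n. \tag{3}$$
Indeed, the term $b=0$ equals $\sqrt n$. For $b\ge1$, put $d=n-2K\ge1$ and $j=K-b$. Then $\sqrt{n-K}-\sqrt b\le(d+j)/2$, so $4H(b)^2\le4j+(d+j)^2\le(d+2j)^2=(n-2b)^2$.

**Theorem 2.** *Let $K\ge1$ and $n\ge2$ be integers, and let $\alpha\ge0$. The following are equivalent.*

*(a) $P_{1,2}$ recovers every $K$-sparse vector, for every matrix of any size with unit columns and $\mu\le1/(n-1)$.*

*(b) $n>2K$ and $\alpha<\alpha_*(K,n)$.*

The proof rests on two lemmas, both proved in the Appendix. The first is used to prove the second, and again in Section 3.

**Lemma 3.** *Let $\mathbf Z=\mathbf X+\mathbf V$, and let $\zeta_i,\xi_i,\nu_i$ be the singular values of $\mathbf Z,\mathbf X,\mathbf V$ in nonincreasing order. Then*
$$2\sum_i\max\{\zeta_i,\xi_i,\nu_i\}\le\|\mathbf Z\|_1+\|\mathbf X\|_1+\|\mathbf V\|_1. \tag{4}$$

**Lemma 4.** *Let $K\ge1$ and $n>2K$ be integers. Suppose that $\mathbf Z=\mathbf X+\mathbf V$, $\operatorname{rank}\mathbf X\le K$, and $\|\mathbf V\|_1\ge n\|\mathbf V\|_\infty$. Then $D=\|\mathbf Z\|_1-\|\mathbf X\|_1$ satisfies*
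$$D\ge\Big(1-\frac{2K}n\Big)\|\mathbf V\|_1,\qquad D\ge\alpha_*\big(\|\mathbf Z\|_2-\|\mathbf X\|_2\big). \tag{5}$$
*Consequently, for $0\le\alpha<\alpha_*$,*
$$F(\mathbf Z)-F(\mathbf X)\ge c\|\mathbf V\|_1,\qquad c=\Big(1-\frac\alpha{\alpha_*}\Big)\Big(1-\frac{2K}n\Big)>0. \tag{6}$$

*Proof of Theorem 2.* Assume (b), and let $\mathbf A\mathbf v=\mathbf 0$. As in [1, 2], the $i$th row of $\mathbf A^T\mathbf A\mathbf v=\mathbf 0$ gives $|v_i|\le(\|\mathbf v\|_1-|v_i|)/(n-1)$. Hence $\|\mathbf v\|_1\ge n\|\mathbf v\|_\infty$, and (6) gives (a).

Conversely, let the columns of $\mathbf A\in\mathbb R^{(n-1)\times n}$ be the vertices of a regular simplex, with pairwise inner products $-1/(n-1)$. The null space is spanned by the all-ones vector $\mathbf 1$. If $n\le2K$, two distinct $K$-sparse vectors have the same measurements, so (a) fails.

If $n>2K$, let $b$ attain the minimum in (2). Put $\rho=\sqrt{n-K}$, $s=\sqrt b/(\rho-\sqrt b)$, and
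$$\mathbf x=(\underbrace{s,\dots,s}_{K-b},\underbrace{-1,\dots,-1}_{b},\underbrace{0,\dots,0}_{n-K}). \tag{7}$$
Since $s+1=\rho/(\rho-\sqrt b)$, we have
$$\|\mathbf x\|_2=\frac{\sqrt b\,H(b)}{\rho-\sqrt b},\qquad \|\mathbf x+\mathbf 1\|_2=\frac{\rho\,H(b)}{\rho-\sqrt b}.$$
Also $\|\mathbf x+\mathbf 1\|_1-\|\mathbf x\|_1=n-2b$. Therefore
$$F(\mathbf x+\mathbf 1)-F(\mathbf x)=n-2b-\alpha H(b), \tag{8}$$
which is nonpositive when $\alpha\ge\alpha_*$. □

For arbitrary $\mu\le1/(2K)$, take $n=\lfloor1+1/\mu\rfloor$. Theorem 2 then places the critical ratio between $\alpha_*(K,n)$ and $\alpha_*(K,n+1)$.

We now solve condition (b) for $K$. For $0<\alpha<\sqrt n$, define
$$K_*=n\Big(1-\frac{8(1+w)}{3(2+w)^2}\Big),\qquad w=\sqrt{4-\frac{3\alpha^2}n}\in(1,2). \tag{9}$$

**Corollary 5.** *Let $n\ge2$ be an integer and $0<\alpha<\sqrt n$. Statement (a) of Theorem 2 holds whenever $K<K_*$. If $\alpha<2$, it holds exactly when $K<n/2$. If $\alpha\ge2$, it fails whenever $K\ge K_*+2/\alpha^2$. Moreover,*
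$$\frac{11n}{27}<\frac n2-\frac{5\alpha^2}{54}\le K_*\le\frac n2-\frac{\alpha^2}{16}. \tag{10}$$

*Proof.* As a function of $\theta=\alpha^2/n\in[0,1]$, the ratio $K_*/n$ has derivative $-4/(2+w)^3$ and is concave. Its endpoint values are $1/2$ and $11/27$, and its slope at zero is $-1/16$. The chord and the tangent give (10). The assertion for $\alpha<2$ follows from (3).

Put $b_*=n(1+w)/6$ and $\rho_*=4\sqrt{b_*}/(2+w)$, so that $\rho_*^2=n-K_*$. Let
$$\Gamma(b)=n-\frac{(n-2b)^2}{\alpha^2}-2\rho_*\sqrt b .$$
Substituting $\alpha^2=n(4-w^2)/3$ gives $\Gamma(b_*)=\Gamma'(b_*)=0$. As a polynomial in $\sqrt b$, $\Gamma$ is a quartic with no cubic term. Hence
$$\alpha^2\Gamma(b)=-4\big(\sqrt b-\sqrt{b_*}\big)^2\Big(b+2\sqrt{bb_*}+\frac{n(n-\alpha^2)}{4b_*}\Big)\le0 .$$
We also have
$$H(b)^2-\frac{(n-2b)^2}{\alpha^2}=\Gamma(b)+2\sqrt b\,\big(\rho_*-\sqrt{n-K}\big). \tag{11}$$
If $K<K_*$, then $n>2K$ and (11) is negative for all $b\in[0,K]$. Thus $\alpha<\alpha_*$.

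Now let $\alpha\ge2$ and $K_*+2/\alpha^2\le K<n/2$. Let $b$ be an integer nearest to $b_*$. Since
$$K_*-b_*=\frac{n(2-w)(w^2+w+2)}{6(2+w)^2}\ge0,$$
we have $b\le K$. Since $b_*>n/3>4/3$, we have $b\ge5b_*/8$, and so $\sqrt b/\rho_*\ge\frac34\sqrt{5/8}>\frac12$. Finally, $\Gamma''\ge-8/\alpha^2$ gives $\Gamma(b)\ge-1/\alpha^2$. Therefore (11) is at least
$$-\frac1{\alpha^2}+\frac{\sqrt b}{\rho_*}(K-K_*)\ge0,$$
and $\alpha\ge\alpha_*$. □

For $\alpha>\sqrt n$, the simplex matrix has $F(\mathbf 1)<0$, so $P_{1,2}$ is unbounded below for every $\mathbf x$. The guaranteed sparsity thus drops from about $11n/27$ to nothing at $\alpha=\sqrt n$. Just above this ratio, (1) still allows $K\approx0.19n$. The discrepancy comes from equation (22) of [3], where the null vector is taken to be $2K$-sparse.

## 3. Signal Recovery via ℓ₁- and ℓ₂-Norm Joint Minimization

### 3.1. Noise-Free Signal Recovery

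For a linear map $\mathcal A$ on matrices, $P_{1,2}$ means minimizing $F(\mathbf Z)$ subject to $\mathcal A\mathbf Z=\mathcal A\mathbf X$.

**Theorem 6.** *Let $K\ge1$ and $n>2K$ be integers. Then $P_{1,2}$ recovers all matrices of rank at most $K$, for every $\mathcal A$ whose null space satisfies $\|\mathbf V\|_1\ge n\|\mathbf V\|_\infty$, if and only if $\alpha<\alpha_*(K,n)$.*

*Proof.* Sufficiency is (6). For necessity, let the null space be spanned by the $n\times n$ identity, and use the diagonal matrix with entries (7). □

Theorem 2 does not cover $1/(2K)<\mu<1/(2K-1)$, where BP still succeeds. This is the boundary case $n=2K$. Here the term $b=K-1$ of (2) equals
$$\alpha_K=\sqrt{2+2\sqrt{1-1/K}}=\frac2{\sqrt{1+\gamma_K^2}},\qquad\text{where }\gamma_k=\sqrt k-\sqrt{k-1}.$$
Up to this ratio, success of the convex program is the only hypothesis needed.

**Theorem 7.** *Let $K\ge1$ and $0\le\alpha\le\alpha_K$. If nuclear norm minimization recovers every matrix of rank at most $K$, then so does $P_{1,2}$ with the same measurements. The same holds for BP and $K$-sparse vectors. For every $\alpha>\alpha_K$, both statements fail, and the vector counterexample can be chosen with $\mu<1/(2K-1)$.*

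*Proof.* Let $\operatorname{rank}\mathbf X\le K$, let $\mathbf V\ne\mathbf 0$ be in the null space, and use the notation of Lemma 3. Recovery of the best rank-$K$ approximation of $\mathbf V$ by the convex program forces $\sum_{i\le K}\nu_i<\sum_{i>K}\nu_i$. In (4), bound the maximum below by $\max\{\zeta_i,\xi_i\}$ for $i\le K$ and by $\nu_i$ for $i>K$. This gives
$$E:=\sum_{i>K}\zeta_i-\sum_{i\le K}|\zeta_i-\xi_i|\ge\sum_{i>K}\nu_i-\sum_{i\le K}\nu_i>0 .$$

For $i\le K$, let $p_i=(\zeta_i-\xi_i)_+$. Put $P=\sum_{i\le K}p_i$ and $R=\sum_{i\le K}(\xi_i-\zeta_i)_+$. Then $\sum_{i>K}\zeta_i=P+R+E$ and $\|\mathbf Z\|_1-\|\mathbf X\|_1=2P+E$. Define
$$\eta_i=\xi_i+p_i\quad(i\le K),\qquad\eta_i=\frac{P+E}{P+R+E}\,\zeta_i\quad(i>K).$$
This sequence is nonincreasing, and its entries beyond $K$ sum to $P+E$. Since $\langle\boldsymbol\zeta,\boldsymbol\eta-\boldsymbol\zeta\rangle\ge(\zeta_K-\zeta_{K+1})R\ge0$, we have $\|\boldsymbol\zeta\|_2\le\|\boldsymbol\eta\|_2$. We claim that
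$$\|\boldsymbol\eta\|_2\le\|\boldsymbol\xi\|_2+\frac2{\alpha_K}P+\gamma_2E. \tag{12}$$

Appending an entry $t\ge0$ to a vector that has $k-1$ entries at least $t$ increases its $\ell_2$-norm by at most $\gamma_kt$. For $K=1$, this gives $\|\boldsymbol\eta\|_2\le\xi_1+P+\gamma_2(P+E)$, which is (12).

For $K\ge2$, choose $j$ with $p_j$ largest, and let a prime denote restriction to $\{1,\dots,K\}\setminus\{j\}$. Appending the entries beyond $K$ to $\boldsymbol\eta'$ shows that $\boldsymbol\eta$, with its $j$th entry deleted, has norm at most $\|\boldsymbol\xi'\|_2+\|\mathbf p'\|_2+\gamma_K(P+E)$. The triangle inequality in the plane gives
$$\|\boldsymbol\eta\|_2\le\|\boldsymbol\xi\|_2+\sqrt{p_j^2+(\|\mathbf p'\|_2+\gamma_KP)^2}+\gamma_KE .$$
Since $\gamma_K\le\gamma_2<1/2$, it remains to check $\|\mathbf p\|_2^2+P\|\mathbf p'\|_2\le P^2$. We may assume $P=1$; put $t=p_j$. If $t\ge1/2$, the left side is at most $t^2+(1-t)^2+(1-t)\le1$. If $t\le1/2$, it is at most $t+\sqrt{t(1-t)}\le1$. This proves (12), and hence
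$$F(\mathbf Z)-F(\mathbf X)\ge2(1-\alpha/\alpha_K)P+(1-\alpha\gamma_2)E>0 .$$

For sharpness, take $0<\delta<1$ and $\mathbf v=(1,\dots,1,\delta)\in\mathbb R^{2K+1}$. Let $\mathbf G$ be symmetric with unit diagonal and, for distinct $i,j\le2K$,
$$G_{ij}=-\frac{1-\delta^2/(2K)}{2K-1},\qquad G_{i,2K+1}=-\frac\delta{2K}.$$
Then $\mathbf G\mathbf v=\mathbf 0$ and $\mathbf u^T\mathbf G\mathbf u=\sum_{i<j}|G_{ij}|v_iv_j(u_i/v_i-u_j/v_j)^2$. So $\mathbf G$ is the Gram matrix of a matrix with $\mu<1/(2K-1)$ and null space spanned by $\mathbf v$. BP recovers all $K$-sparse vectors from it.

Take $\mathbf x$ from (7) with $n=2K$ and $b=K-1$, and append a zero. The computation leading to (8) gives
$$F(\mathbf x+\mathbf v)-F(\mathbf x)\le2+\delta-2\alpha/\alpha_K,$$
which is negative for small $\delta$. For matrices, let the null space be spanned by $\operatorname{diag}(\mathbf v)$. Nuclear norm minimization then succeeds, by the case $\alpha=0$ of the argument above, while $P_{1,2}$ fails on $\operatorname{diag}(\mathbf x)$. □

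Cai and Zhang [12] proved that $\ell_1$ and nuclear norm minimization succeed when the corresponding restricted isometry constant satisfies $\delta_{2K}<1/\sqrt2$. By Theorem 7, so does $P_{1,2}$ for $\alpha\le\alpha_K$.

Theorem 2 cannot be obtained from the null space property alone. The vector $(m,1,\dots,1)$ with $m+2L$ ones has that property of order $L$, but its $\ell_1/\ell_2$ ratio tends to $2$ as $m\to\infty$. Thus no order of the property suffices when $\alpha>2$.

### 3.2. Noisy Signal Recovery

Suppose that $\|\mathbf y-\mathbf A\mathbf x\|_2\le\epsilon$, and consider
$$P_{1,2,\epsilon}:\quad\min_{\mathbf z}F(\mathbf z)\quad\text{s.t.}\quad\|\mathbf y-\mathbf A\mathbf z\|_2\le\epsilon .$$
Let $\mathbf x_K$ keep the $K$ largest entries of $\mathbf x$ in magnitude, and put $\sigma=\|\mathbf x-\mathbf x_K\|_1$.

**Theorem 8.** *Let $K\ge1$ and $n>2K$ be integers, let $\mathbf A$ have unit columns and $\mu\le1/(n-1)$, and let $0\le\alpha<\alpha_*(K,n)$. For every $\mathbf x$, the problem $P_{1,2,\epsilon}$ has a minimizer, and every minimizer $\widehat{\mathbf x}$ satisfies*
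$$\|\widehat{\mathbf x}-\mathbf x\|_2\le\frac{8\sqrt2\,\epsilon+(2+\alpha)\sigma/\sqrt n}{(1-\alpha/\alpha_*)(1-2K/n)}. \tag{13}$$

*Proof.* We prove (13) for every feasible $\widehat{\mathbf x}$ with $F(\widehat{\mathbf x})\le F(\mathbf x)$. This sublevel set is then compact, so a minimizer exists.

Let $\mathbf h=\widehat{\mathbf x}-\mathbf x\ne\mathbf 0$, $t=\|\mathbf h\|_1/n$, and $u_i=\operatorname{sign}(h_i)(|h_i|-t)_+$. The coherence bound gives
$$\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle\ge\sum_i|u_i|\Big(|h_i|-\frac{\|\mathbf h\|_1-|h_i|}{n-1}\Big)=\frac n{n-1}\|\mathbf u\|_2^2 .$$
The vector $\mathbf u$ has fewer than $n$ nonzero entries, so $\|\mathbf A\mathbf u\|_2\le\sqrt2\|\mathbf u\|_2$ by Gershgorin's theorem. Since $\|\mathbf A\mathbf h\|_2\le2\epsilon$, we obtain $\|\mathbf u\|_2\le2\sqrt2\,\epsilon$.

Form $\mathbf v$ by appending to $\mathbf h-\mathbf u$ new entries in $[0,t]$ with sum $\|\mathbf u\|_1$, and extend $\mathbf x_K$ by zeros. Then $\|\mathbf v\|_1=nt$ and $\|\mathbf v\|_\infty\le t$. By (6) and $\alpha\le\sqrt n$,
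$$c\|\mathbf h\|_1\le F(\mathbf x_K+\mathbf v)-F(\mathbf x_K)\le F(\mathbf x_K+\mathbf h)-F(\mathbf x_K)+3\sqrt n\,\|\mathbf u\|_2 .$$
The last step uses $2\|\mathbf u\|_1+\alpha\|\mathbf u\|_2\le3\sqrt n\|\mathbf u\|_2$. Moreover,
$$F(\mathbf x_K+\mathbf h)\le F(\widehat{\mathbf x})+(1+\alpha)\sigma\le F(\mathbf x_K)+(2+\alpha)\sigma .$$
Finally, $\|\mathbf h\|_2\le\|\mathbf h-\mathbf u\|_2+\|\mathbf u\|_2\le\|\mathbf h\|_1/\sqrt n+\|\mathbf u\|_2$. Combining these estimates and using $c\le1$ gives (13). □

## 4. Numerical Results

Table 1 evaluates the formulas for $\mu=0.01$, that is, $n=101$. No simulation is involved. BP is guaranteed up to $K=50$.

**Table 1.** Largest guaranteed sparsity for $\mu=0.01$.

| $\tau/\lambda$ | 1 | 2 | 4 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|
| Asserted by (1) | 45 | 41 | 34 | 23 | 19 | 17 |
| Exact, by Theorem 2 | 50 | 50 | 49 | 45 | 41 | none |

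## 5. Concluding Remarks

For coherence at most $1/(n-1)$ with integer $n$, formula (2) gives the exact tradeoff between the ratio $\tau/\lambda$ and the sparsity recovered by global minimization. Below the ratio $\sqrt n$, the cost is less than one tenth of the squared ratio, up to rounding. The same formula governs low-rank recovery under the corresponding null space bound. When $1/\mu$ is not an integer, we have only bracketed the critical ratio. We make no claim that a local method, such as the conjugate gradient algorithm of [3], finds the global minimizer.

## Appendix

**Proof of Lemma 3.** For vectors, the triangle inequality shows that $(|z_i|+|x_i|+|v_i|)/2$ is at least each of $|z_i|,|x_i|,|v_i|$. Its nonincreasing rearrangement therefore dominates $\boldsymbol\zeta,\boldsymbol\xi,\boldsymbol\nu$, and summing gives (4). This case suffices for all our statements about vectors.

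For matrices, (4) is an inequality of Horn type [13], and we claim no novelty for it. We give a direct proof by the subspace method of Hersch and Zwahlen [14]. Pad the matrices with zeros to size $N\times N$, and put $(\mathbf Y_1,\mathbf Y_2,\mathbf Y_3)=(\mathbf X,\mathbf V,-\mathbf Z)$. For a map $\pi:\{1,\dots,N\}\to\{1,2,3\}$, let
$$Q_l=\{i:\pi(i)=l\}\cup\{2N+1-i:\pi(i)\ne l\}.$$

*Claim.* For any three complete flags $(U^l_k)_{k=0}^{2N}$ in a complex space of dimension $2N$, there is an $N$-dimensional subspace $\mathcal E$ with
$$\dim(\mathcal E\cap U^l_k)\ge|Q_l\cap\{1,\dots,k\}|\quad\text{for all }k,l. \tag{A.1}$$

We use induction on $N$, the case $N=0$ being trivial. By symmetry, assume $\pi(1)=1$. Put $\mathcal L=U^1_1$ and $\mathcal H=U^1_{2N-1}$. Conditions (A.1) are closed and the Grassmannian is compact, so it suffices to treat a dense set of flags. We may thus assume $U^l_1\not\subset\mathcal H$ and $\mathcal L\not\subset U^l_{2N-1}$ for $l=2,3$.

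For each $l$, the images of $U^l_{k+1}\cap\mathcal H$, $0\le k\le2N-2$, then form a complete flag in $\mathcal H/\mathcal L$. Apply the induction hypothesis to these flags and the map $i\mapsto\pi(i+1)$, whose index sets are $(Q_l\setminus\{1,2N\})-1$. Let $\mathcal E\subset\mathcal H$ be the preimage of the resulting subspace.

For $l=1$, each intersection gains one dimension, matching $1\in Q_1$. For $l=2,3$, each intersection keeps its dimension, matching $1\notin Q_l$. The condition at $k=2N$ is automatic. This proves the claim.

Now let
$$\mathbf B_l=\begin{pmatrix}\mathbf 0&\mathbf Y_l\\\mathbf Y_l^*&\mathbf 0\end{pmatrix}.$$
In nonincreasing order, its eigenvalues at positions $i$ and $2N+1-i$ are $\sigma_i(\mathbf Y_l)$ and $-\sigma_i(\mathbf Y_l)$, where $\sigma_i$ is the $i$th singular value. Let $U^l_k$ be spanned by the first $k$ vectors of a corresponding orthonormal eigenbasis.

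Write $Q_l=\{q_1<\dots<q_N\}$. By (A.1), we can successively choose an orthonormal basis of $\mathcal E$ whose $j$th vector lies in $U^l_{q_j}$. With $\boldsymbol\Pi$ the orthogonal projection onto $\mathcal E$, it follows that
$$\operatorname{tr}(\boldsymbol\Pi\mathbf B_l)\ge2\sum_{\pi(i)=l}\sigma_i(\mathbf Y_l)-\|\mathbf Y_l\|_1 .$$
The left sides sum to zero over $l$. Choosing $\pi(i)$ to maximize $\sigma_i(\mathbf Y_{\pi(i)})$ gives (4). □

**Proof of Lemma 4.** Inequality (6) follows from (5), because $F(\mathbf Z)-F(\mathbf X)\ge(1-\alpha/\alpha_*)D$. To prove (5), assume $\mathbf V\ne\mathbf 0$ and scale so that $\|\mathbf V\|_1=n$. Then $\nu_1\le1$, and Weyl's inequality gives $\zeta_i\le\xi_i+1$. Put $r=1/\alpha_*$ and write $D=n-2b$. The triangle inequality gives $b\ge0$.

*Step 1: reduction to a box.* By (4),
$$b\le\sum_i\big(\xi_i+\nu_i-\max\{\zeta_i,\xi_i,\nu_i\}\big)\le\sum_{i\le K}\min\{1,\xi_i,1+\xi_i-\zeta_i\}.$$
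Here the terms with $i>K$ are nonpositive and have been dropped. In particular $b\le K$, which is the first inequality of (5).

Each minimum is nonnegative, so we can choose
$$0\le u_i\le\min\{1,\xi_i,1+\xi_i-\zeta_i\}\quad(i\le K),\qquad\sum_{i\le K}u_i=b.$$
Then $y_i=\xi_i+1-u_i\ge\max\{1,\zeta_i\}$, so $\zeta_i^2-\zeta_i\le y_i^2-y_i$ for $i\le K$. For $i>K$, we have $\zeta_i\le1$ and hence $\zeta_i^2-\zeta_i\le0$. Since $\|\mathbf Z\|_1-\sum_{i\le K}y_i=n-K-b$, summing gives
$$\|\mathbf Z\|_2^2\le W(\mathbf u):=\sum_{i\le K}(\xi_i+1-u_i)^2+n-K-\sum_{i\le K}u_i .$$
It therefore suffices to prove
$$W(\mathbf u)\le\Big(\|\boldsymbol\xi\|_2+r\Big(n-2\sum_{i\le K}u_i\Big)\Big)^2 \tag{A.2}$$
on the whole box $0\le u_i\le\min\{1,\xi_i\}$. From now on, $b$ denotes $\sum_i u_i$.

*Step 2: reduction to one variable.* For $m\in\{1,\dots,K\}$ and $0\le b\le m$, put $q=n-K+m$ and
$$\phi_m(b)=\sqrt{K-m+\Big(\sqrt{q-b}-\frac b{\sqrt m}\Big)^2}.$$
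We show that (A.2) follows from
$$\phi_m(b)\le r(n-2b). \tag{A.3}$$

If $K=1$, then $\xi_1\ge b$, and the triangle inequality gives
$$\sqrt W\le\xi_1-b+\sqrt{n-b}=\xi_1+\phi_1(b).$$

If $K\ge2$, then $r\le1/2$ by (3). The right side of (A.2) minus its left side is a quadratic in each $u_i$ with leading coefficient $4r^2-1\le0$. It is therefore enough to check the vertices of the box.

At a vertex, let $J=\{i\le K:u_i=0\}$, $j=|J|$, and $m=K-j$. For $i\notin J$, we have $(\xi_i+1-u_i)^2=1+\xi_i^2-u_i^2$. Define $s\ge0$ by $s^2=\|\boldsymbol\xi\|_2^2-\|\mathbf u\|_2^2\ge\|\boldsymbol\xi_J\|_2^2$. Then
$$W=s^2+2\|\boldsymbol\xi_J\|_1+n-b\le(s+\sqrt j)^2+q-b .$$
If $m=0$, this gives $\sqrt W\le\|\boldsymbol\xi\|_2+\sqrt n$, and $\sqrt n\le rn$ by (3). Otherwise $\|\boldsymbol\xi\|_2^2\ge s^2+b^2/m$, and the triangle inequality in the plane gives $\sqrt W-\|\boldsymbol\xi\|_2\le\phi_m(b)$, as required.

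*Step 3: proof of (A.3).* We have $\phi_m(0)=H(0)$ and $\phi_m(m)=H(m)$. So (A.3) holds at both endpoints, by the definition of $\alpha_*$.

*Case 1: $4q\ge9m$.* Substitute $t=b/(n-2b)\in[0,t_1]$, where $t_1=m/(n-2m)$. From $\phi_m(b)^2=n-b+b^2/m-2b\sqrt{(q-b)/m}$, we obtain
$$\frac{n\,\phi_m(b)^2}{(n-2b)^2}=1+t\,g(t),$$
$$g(t)=3+\Big(2+\frac nm\Big)t-\frac2{\sqrt m}\sqrt{(1+2t)\big(q+(2q-n)t\big)} .$$
The geometric mean of two positive affine functions is concave, so $g$ is convex. Also $g(0)=3-2\sqrt{q/m}\le0$. Hence $g(t)\le(t/t_1)g(t_1)$, and $t\,g(t)\le\max\{0,t_1g(t_1)\}$. The ratio $\phi_m(b)/(n-2b)$ is thus largest at an endpoint, which proves (A.3).

*Case 2: $4q<9m$.* Then $4(n-K)<5K$. So the integer $d=n-2K\ge1$ satisfies $K\ge4d+1$ and $n\ge9d+2$. Take $j_0=\lceil d/2\rceil\le K$. Since $H(K-j_0)^2\ge j_0$,
$$r^2\ge\frac{j_0}{(d+2j_0)^2}\ge\frac1{8d+1}\ge\frac9{8n}. \tag{A.4}$$
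For even $d$, the second quantity is $1/(8d)$. For odd $d$, the middle inequality is $(d+1)(8d+1)\ge2(2d+1)^2$, which holds for $d\ge1$.

With $\rho=\sqrt{n-K}$, we have
$$0<\sqrt{q-b}-\frac b{\sqrt m}\le\rho+\frac{m-b}{2\rho}-\frac b{\sqrt m}.$$
Thus $\phi_m$ is bounded above by the convex function
$$\psi(b)=\sqrt{K-m+\Big(\rho+\frac{m-b}{2\rho}-\frac b{\sqrt m}\Big)^2}.$$
At the right endpoint, $\psi(m)=H(m)\le r(n-2m)$. At the left endpoint, (A.4) gives
$$\psi(0)^2=n+\frac{m^2}{4(n-K)}\le n+\frac K4\le\frac{9n}8\le r^2n^2 .$$
By convexity, $\psi(b)\le r(n-2b)$ on $[0,m]$. This proves (A.3) and the lemma. □
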